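\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\Est}{\mathsf{Est}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\vex}{vex}

\begin{document}
\title{Secure Joint Communication and Sensing\\ with a Reactive Eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies joint communication and sensing with perfect output feedback when the sensed target is an eavesdropper that chooses its own channel state, at every channel use, from everything it has overheard. The transmitter estimates the states in real time. Exact single-letter results are obtained for finite memoryless degraded channels under two assumptions: the echo statistics identify the state distribution, and the eavesdropper cannot spoof the legitimate link.
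(i) For physically-degraded channels and fixed rates, the secrecy-distortion region is the intersection of the regions for independent and identically distributed (i.i.d.) states.
(ii) For reversely-physically-degraded channels this fails. The region is given by a new max-min formula in which an auxiliary variable describes what the eavesdropper can predict. In a binary-input example, the secrecy capacity is $1/2$ for every i.i.d.\ state distribution and exactly $1/3$ against a reactive eavesdropper.
(iii) For physically-degraded channels with distortion constraints on every time window, the largest rate of a single secure message that can be guaranteed as a function of the empirical state distribution is the lower convex envelope of the i.i.d.\ secrecy capacity. It can be smaller than that capacity by an arbitrarily large factor.
\end{abstract}

\section{Introduction}
In a joint communication and sensing (JCAS) system, one waveform carries data to a receiver and probes a target. A target that is illuminated well enough to be tracked can also listen, and it can use what it hears to decide where to move next. Sensing is attractive as a security tool because the transmitter sees these moves in the echo and can answer them. This work determines, for degraded channels, how well it can answer.

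Building on the JCAS model of \cite{KCK} and the wiretap channel with feedback of \cite{AC}, G\"unl\"u, Bloch, Schaefer, and Yener \cite{GBSY,GBSY2} treated the target as an eavesdropper. They found the secrecy-distortion regions of physically-degraded and reversely-physically-degraded channels with i.i.d.\ states of known distribution. In that model the target has no strategy and the transmitter has nothing to adapt to. Later work considers states influenced by the transmitter \cite{WGY} or a fixed unknown state \cite{GB}, and the survey \cite{Survey} lists dynamically evolving states as an open direction. Adversarial states are classical in arbitrarily varying wiretap channels \cite{BBS}, and jammers that see the input with one symbol of delay are studied for erasures in \cite{DJLS}. Without secrecy, feedback allows the rate to adapt to an arbitrary channel sequence \cite{SF,ESSG} and to reach the capacity of the time-averaged channel \cite{LF}. Closest to our question, Tahmasbi, Bloch, and Yener \cite{TBY} let a transmitter learn an adversary's actions and show that, for some wiretap models, it approaches the rates available with hindsight.

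We keep the channel and the feedback of \cite{GBSY}, but let the eavesdropper choose each of its states as a function of all its past observations. Two effects appear that are absent for i.i.d.\ states. The first is \emph{prediction}: an eavesdropper that hears better than the legitimate receiver can learn a codeword before it ends and place itself accordingly. The second is \emph{ordering}: a key distilled from the feedback protects only later transmissions, so the eavesdropper can postpone the states that produce key.

We characterize the fixed-rate secrecy-distortion region for both classes of degraded channels, assuming an identifying echo and an unspoofable legitimate link (Definition~\ref{def:regular}). Prediction costs nothing on physically-degraded channels (Theorem~\ref{th:P}). On reversely-physically-degraded channels it adds a constraint and two auxiliary variables (Theorem~\ref{th:R}). For a single secure message on a physically-degraded channel, we also find the exact cost of ordering (Theorem~\ref{th:vex}). The secrecy analogue of the result in \cite{LF} is false, and the i.i.d.\ secrecy capacity has to be replaced by its lower convex envelope. No shared key or common randomness is assumed. We do not treat non-degraded channels or noisy feedback.

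One code proves all three achievability results. It resolves the receiver's uncertainty block by block, as in \cite{A73,OW}, and separates the resolution bits that the eavesdropper cannot yet predict from the others. The bit flows are balanced by a back-pressure rule \cite{TE,Neely}, a form of Blackwell approachability \cite{Blackwell}. We also use leftover hashing \cite{HILL}, Ahlswede's elimination technique \cite{A78}, and invertible extractors \cite{BTV}. Converses that balance generated against consumed key appear in \cite{Czap}, and convex envelopes arise in constrained online learning \cite{MTY}.

\section{Problem Definition}
All alphabets are finite and logarithms are binary. A channel use with input $X$ and eavesdropper state $S_2$ produces $(S_1,Y_1,Y_2)$ according to a known memoryless law $W=P_{S_1|S_2}P_{Y_1Y_2|S_1S_2X}$. The legitimate receiver, the eavesdropper (Eve), and the transmitter observe, respectively,
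\begin{align}
B=(Y_1,S_1),\qquad E=(Y_2,S_2),\qquad Z=(Y_1,Y_2).
\end{align}
Let $\mathcal B=\mathcal Y_1\times\mathcal S_1$, and let $\cQ$ be the set of distributions on $\mathcal S_2$.

The messages $M_1$ and $M_2$ are independent uniform bit strings whose lengths are part of the code. The input $X_i$ is a function of $(M_1,M_2,Z^{i-1})$ and private randomness. The estimates $\widehat S_{1,i}$ and $\widehat S_{2,i}$ are functions of the same data and $Z_i$, and are scored by bounded metrics $d_1$ and $d_2$. From $B^n$ the receiver forms two bit strings $\widehat M_1$ and $\widehat M_2$. Eve knows the code. A \emph{strategy} of Eve draws each $S_{2,i}$ from a distribution that is an arbitrary function of $E^{i-1}$. The empirical distribution of $S_2^n$ is denoted by $\tau$.

\begin{definition}\label{def:ach}
Let $R_1,R_2:\cQ\to\mathbb R$ be continuous. The tuple $(R_1,R_2,D_1,D_2)$ is \emph{achievable} if, for every $\delta>0$, there is a code of length $n\ge1/\delta$ such that, for every strategy of Eve,
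\begin{align}
&\Pr\big[\widehat M_j\text{ is a prefix of }M_j\text{ of length at least }n(R_j(\tau)-\delta),\ j=1,2\big]\ge1-\delta,\label{eq:rel}\\
&I(M_2;E^n)\le\delta,\label{eq:sec}\\
&\sum_{i\in\mathcal W}\mathbb E[d_j(S_{j,i},\widehat S_{j,i})]\le|\mathcal W|D_j+n\delta\quad\text{for }j=1,2\text{ and all intervals }\mathcal W\subseteq[1:n].\label{eq:dist}
\end{align}
The secrecy-distortion region $\cR$ is the set of achievable tuples in which $R_1$ and $R_2$ are nonnegative constants.\hfill$\lozenge$
\end{definition}

Real-time estimation and the windows in \eqref{eq:dist} express that the target has to be tracked throughout the transmission. Neither changes the i.i.d.\ regions of \cite{GBSY}, because per-letter estimators are optimal there and codes can be concatenated. The converses of Theorems~\ref{th:P} and~\ref{th:R} use only $\mathcal W=[1:n]$.

\begin{definition}
Let $X$ and $S_2$ be independent and uniform. The channel is \emph{physically-degraded} if $X-B-E$ is a Markov chain, and \emph{reversely-physically-degraded} if $X-E-B$ is a Markov chain.\hfill$\lozenge$
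\end{definition}

Each condition is a factorization of $W$. The first chain therefore holds for all independent $X$ and $S_2$, and the second for every joint distribution of $(X,S_2)$.

\begin{definition}\label{def:regular}
The channel is \emph{regular} if the following two conditions hold.
\begin{itemize}
\item[(A1)] \emph{Identifying echo:} the vectors $(W(z|x,s))_{x,z}$, $s\in\mathcal S_2$, are linearly independent.
\item[(A2)] \emph{Unspoofable link:} there are input distributions $P_0,P_1$ such that, for all $q,q'\in\cQ$, the law of $B$ under $P_0\times q$ differs from its law under $P_1\times q'$.\hfill$\lozenge$
\end{itemize}
\end{definition}

Condition (A1) says that different state distributions give different echo statistics. Individual states need not be recoverable. Condition (A2) holds, for example, if the legitimate link has positive capacity and does not depend on $S_2$.

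\section{Regions for JCAS with Partial Secrecy}
A \emph{design} is a distribution $P_{UVX}$ on finite alphabets together with a randomized estimator $\Est(\hat s_1,\hat s_2|u,x,z)$. A \emph{response} is a conditional distribution $q=P_{S_2|U}$. Under the joint law $P_{UVX}\,q\,W\,\Est$, define
\begin{align}
\sI=I(U,V;B),\quad \sF=I(V;E|U),\quad \sH=H(Y_1|U,V,E),\quad \sd_j=\mathbb E[d_j(S_j,\widehat S_j)].
\end{align}
The variable $U$ is the part of the signal that Eve can predict, and $V$ is the part that she cannot predict but that the receiver eventually decodes. The remaining randomness in $X$ is artificial noise. Thus $\sI$ is the reliable rate, $\sF$ is the rate at which Eve's observations use up unpredictability, and $\sH$ is the key rate supplied by the feedback.

The state $S_2$ is part of $E$ and is independent of $(V,X)$ given $U$. Hence $\sF$, $\sH$, and $\sd_j$ are averages over $u$ of affine functions of $q(\cdot|u)$. The quantity $\sI$ is convex in $q$. All our achievability results follow from the next statement, which is proved in Section~\ref{sec:proof}.

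\begin{proposition}[Inner Bound]\label{prop}
Let the channel be regular, let $\Lambda=\log|\mathcal X|+\log|\mathcal B|$, and let $\mathcal L_1,\mathcal L_2$ be finite nonempty sets of affine functions on $\cQ$. For a design, a response, and $r_1,r_2\in[0,\Lambda]$, let $g$ be the vector with entries
\begin{align}
&\sI-r_1-r_2,\qquad \sI-\sF+\sH-r_2,\qquad \sH-r_2,\label{eq:g1}\\
&D_j-\sd_j\quad(j=1,2),\qquad r_j-f(P_{S_2})\quad(j=1,2,\ f\in\mathcal L_j).\label{eq:g2}
\end{align}
Consider either of the following cases.
\begin{itemize}
\item[(P)] The channel is physically-degraded, $U$ is constant, and the entry $\sH-r_2$ is deleted.
\item[(R)] The channel is reversely-physically-degraded.
\end{itemize}
Suppose that for every vector $w\ge0$ there are a design and $r_1,r_2$ such that $\langle w,g\rangle\ge0$ for all responses. Then $(\max_{f\in\mathcal L_1}f,\ \max_{f\in\mathcal L_2}f,\ D_1,\ D_2)$ is achievable.
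\end{proposition}

For physically-degraded channels we need only designs with constant $U$ and $V=X$. We identify such a design with the array $\theta=(P_X(x)\Est(\hat s_1,\hat s_2|x,z))$. These arrays form a compact convex set $\Theta$. Degradedness gives
\begin{align}
\sI(\theta,q)=I(X;B|S_2),\qquad \sK(\theta,q):=\sI-\sF+\sH=H(B|E)-H(S_1|X,Y_1,E).
\end{align}
Both functions are nonnegative, concave in $\theta$, and affine in $q\in\cQ$. The distortions $\sd_j(\theta,q)$ are affine in each argument. Let $\cR(q)$ be the set of tuples with nonnegative rates such that, for some $\theta\in\Theta$,
\begin{align}
R_1+R_2\le\sI(\theta,q),\qquad R_2\le\sK(\theta,q),\qquad D_j\ge\sd_j(\theta,q)\quad(j=1,2).
\end{align}
This is the region of \cite[Theorem~1]{GBSY} for i.i.d.\ states with $P_{S_2}=q$. The next lemma joins the two converse arguments of \cite{GBSY} at an arbitrary time $t$.

\begin{lemma}\label{lem:cut}
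On a physically-degraded channel, let Eve draw each $S_{2,i}$ from a fixed $q_i\in\cQ$, independently of the past. For every code there are $\theta_i\in\Theta$ such that $\mathbb E[d_j(S_{j,i},\widehat S_{j,i})]=\sd_j(\theta_i,q_i)$ and, for every function $M$ of the messages and every $t\in[0:n]$,
\begin{align}
I(M;B^n)\le I(M;E^t)+\sum_{i\le t}\sK(\theta_i,q_i)+\sum_{i>t}\sI(\theta_i,q_i).
\end{align}
\end{lemma}

\begin{IEEEproof}
Given $X_i$, the states and outputs at time $i$ are independent of the past. Let $\theta_i$ consist of $P_{X_i}$ and the time-$i$ estimator averaged over the transmitter's past given $X_i$. This gives the distortion identity and $I(M;B_i|B^{i-1})\le I(X_i;B_i)=\sI(\theta_i,q_i)$. Moreover,
\begin{align*}
I(M;B^t)&\le I(M;E^t)+H(B^t|E^t)-H(S_1^t|M,X^t,Y_1^t,E^t)\\
&\overset{(a)}{\le}I(M;E^t)+\sum_{i\le t}\big(H(B_i|E_i)-H(S_{1,i}|X_i,Y_{1,i},E_i)\big),
\end{align*}
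where $(a)$ holds because $S_{1,i}$ affects later channel uses only through $(Y_{1,i},E_i)$.
\end{IEEEproof}

\begin{theorem}[Physically-degraded Channels]\label{th:P}
For a regular physically-degraded channel, $\cR=\bigcap_{q\in\cQ}\cR(q)$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:P}]
Take a tuple in the intersection and let $\mathcal L_j=\{R_j\}$. For $w\ge0$, the function $\langle w,g\rangle$ is continuous, concave in $(\theta,r_1,r_2)$, and affine in $q$. For each $q$, some $(\theta,r_1,r_2)$ makes $g\ge0$. The minimax theorem \cite{Sion} then gives the hypothesis of Proposition~\ref{prop}.

Conversely, let Eve use i.i.d.\ states with law $q$. Let $M_j'$ consist of the first $\lfloor n(R_j-\delta)\rfloor^+$ bits of $M_j$, where $a^+=\max\{a,0\}$. Apply Fano's inequality and Lemma~\ref{lem:cut} to $(M_1',M_2')$ with $t=0$, and to $M_2'$ with $t=n$. By concavity, any limit point of $\frac1n\sum_i\theta_i$ as $\delta\to0$ shows that the tuple is in $\cR(q)$.
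\end{IEEEproof}

When Eve hears better than the legitimate receiver, the region has a different form.

\begin{theorem}[Reversely-physically-degraded Channels]\label{th:R}
For a regular reversely-physically-degraded channel, a tuple with $R_1,R_2\ge0$ is in $\cR$ if and only if, for every $w\in[0,\infty)^5$,
\begin{align}
\max_{P_{UVX},\Est}\ \min_{P_{S_2|U}}\Big\{\;&w_1\big(I(U,V;B)-R_1-R_2\big)\nonumber\\
&+w_2\big(I(U,V;B)-I(V;E|U)+H(Y_1|E)-R_2\big)\nonumber\\
&+w_3\big(H(Y_1|E)-R_2\big)+w_4(D_1-\sd_1)+w_5(D_2-\sd_2)\Big\}\ge0.\label{eq:main}
\end{align}
It suffices to take $|\mathcal U|\le|\mathcal B|+1$ and $|\mathcal V|\le|\mathcal X|+|\mathcal S_2|$.
\end{theorem}

If the state cannot depend on $U$, the choice $U=V=X$ makes the second constraint redundant, and the remaining constraints are those of \cite[Theorem~2]{GBSY}.

\begin{IEEEproof}[Proof of Theorem~\ref{th:R}]
Reverse degradedness gives $\sH=H(Y_1|E)$. Write $\langle w,g\rangle$ for the expression in braces.

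\textbf{Cardinality Bounds}: Fix $w$ and a design. After an arbitrarily small perturbation we have $P_{X|UV}>0$. Restrict the responses to have all entries at least $\epsilon>0$. The objective is then convex and differentiable in the response. Let $q^*$ be a minimizer, with induced law $P^*$. Replace $\sI$ in the objective by $\mathbb E[\log(P^*(B|U,V)/P^*(B))]$. This gives the tangent function at $q^*$, which has the form $\sum_{u,s}P_U(u)q(s|u)J(u,s)$. Optimality of $q^*$ is equivalent to each $q^*(\cdot|u)$ minimizing $\sum_sq(s|u)J(u,s)$.

By Carath\'eodory's theorem, we can reweight each $P_{V|U=u}$ onto $|\mathcal X|+|\mathcal S_2|$ points while preserving $P_{X|U=u}$ and all $J(u,s)$. We can then reweight $P_U$ onto $|\mathcal B|+1$ points while preserving $P^*_B$ and the value at $q^*$. The optimality conditions are unchanged, so the minimum is unchanged. Letting $\epsilon\to0$ and using uniform continuity on the bounded alphabets proves the bounds. In particular, the maximum is attained.

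\textbf{Achievability}: Apply case (R) of Proposition~\ref{prop} with $\mathcal L_j=\{R_j\}$ and $r_j=R_j$.

\textbf{Converse}: Take a code for an achievable tuple and any strategy of Eve. Let $M=(M_1',M_2')$ be as in the proof of Theorem~\ref{th:P}, and set
\begin{align}
U_i=E^{i-1},\qquad V_i=(M,Y_1^{i-1}).
\end{align}
Average the time-$i$ estimator over the transmitter's past given $(U_i,X_i)$. Time $i$ then defines a design and a response, with quantities $\sI_i,\sF_i,\sH_i$ and vector $g_i$.

By reverse degradedness, and because $S_1$ is not fed back, $S_{1,i}$ is independent of the messages, the inputs, and all other states and outputs given $(Y_{1,i},E_i)$. With Fano's inequality and \eqref{eq:sec}, this gives, as $\delta\to0$,
\begin{align}
H(M)&\le\sum_iI(M,B^{i-1},E^{i-1};B_i)+o(n)=\sum_i\sI_i+o(n),\label{eq:c1}\\
H(M_2')&\le I(M_2';B^n|E^n)+o(n)\le H(Y_1^n|E^n)+o(n)\le\sum_i\sH_i+o(n).\label{eq:c2}
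\end{align}
The chain rule gives $H(M,Y_1^i|E^i)-H(M,Y_1^{i-1}|E^{i-1})=\sH_i-\sF_i$. Summing over $i$, we obtain
\begin{align}
H(M_2')-\delta\le H(M,Y_1^n|E^n)=H(M)+\sum_i(\sH_i-\sF_i)\le\sum_i(\sI_i-\sF_i+\sH_i)+o(n).\label{eq:c3}
\end{align}
By \eqref{eq:dist} and \eqref{eq:c1}--\eqref{eq:c3}, every entry of $\frac1n\sum_ig_i$ is at least $-o(1)$, whatever the strategy.

Suppose that the left side of \eqref{eq:main} equals $-2\zeta<0$ for some $w$. We construct a strategy with $\langle w,g_i\rangle\le-\zeta$ for all $i$, which is a contradiction.

Let $\alpha$ be a design with constant $U$, let $q\in\cQ$, and let $\rho$ be a distribution on $\mathcal B$. Define $\Phi(\alpha,q,\rho)$ as $\langle w,g\rangle$ with $\sI$ replaced by $\mathbb E_V[D(P_{B|V}\|\rho)]$. If a general design has conditional designs $\alpha_u$ given $U=u$, then
\begin{align}
\sum_uP_U(u)\Phi(\alpha_u,q(\cdot|u),\rho)=\langle w,g\rangle+(w_1+w_2)D(P_B\|\rho).\label{eq:golden}
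\end{align}
Choose $\epsilon\in(0,1)$ with $(w_1+w_2)\log\frac1{1-\epsilon}\le\zeta$, and restrict $\rho$ to the compact convex set on which all entries are at least $\epsilon/|\mathcal B|$. Since $\Phi$ is jointly convex in $(q,\rho)$, the function $\psi_\alpha(\rho)=\min_q\Phi(\alpha,q,\rho)$ is convex and continuous.

Every finite mixture of designs $\alpha_u$ is a design. Use its minimizing response and $\rho=(1-\epsilon)P_B+\epsilon/|\mathcal B|$ in \eqref{eq:golden}. This shows that $\min_\rho\sum_uP_U(u)\psi_{\alpha_u}(\rho)\le-\zeta$ for every $P_U$. By the minimax theorem, any finitely many of the closed sets $\{\rho:\psi_\alpha(\rho)\le-\zeta\}$ intersect. By compactness, one $\rho^*$ lies in all of them.

Having observed $E^{i-1}=u$, Eve computes the conditional design $\alpha_u$ at time $i$, which depends only on the code and her earlier moves. She draws $S_{2,i}$ from a minimizer of $\Phi(\alpha_u,\cdot,\rho^*)$. Then \eqref{eq:golden} gives $\langle w,g_i\rangle\le-\zeta$.
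\end{IEEEproof}

\begin{remark}
Theorem~\ref{th:R} has content even without secrecy or sensing. Take constant $S_1$ and $Y_2=(X,Y_1,S_2)$. This is an arbitrarily varying channel with delayed output and state feedback, attacked by a jammer that sees all past inputs and outputs. Under (A2), its capacity is
\[
\inf_{\lambda\ge0}\ \max_{P_{UVX}}\ \min_{P_{S_2|U}}\big\{(1+\lambda)I(U,V;Y_1)-\lambda I(V;X|U)\big\}.
\]
\end{remark}

\section{Adaptive Rates for JCAS with Single Secure Message}
A fixed secure rate must be zero if Eve has one state in which she hears everything. It is then more useful to guarantee secrecy always, and a rate that depends on how often each state was used. The secrecy capacity for i.i.d.\ states with law $q$ is \cite[Theorem~3]{GBSY}
\begin{align}
C(q)=\max_{\theta\in\Theta(q)}\min\{\sI(\theta,q),\sK(\theta,q)\},\qquad\Theta(q)=\{\theta\in\Theta:\sd_j(\theta,q)\le D_j,\ j=1,2\}.
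\end{align}
We assume that every $\Theta(q)$ is nonempty, which is necessary for \eqref{eq:dist} by Lemma~\ref{lem:cut}. Let $\vex C$ be the supremum of the affine functions that lie below $C$ on $\cQ$. As a finite closed convex function on a simplex, it is continuous \cite[Theorem~10.2]{Rock}.

\begin{theorem}\label{th:vex}
Let the channel be regular and physically-degraded, with $\Theta(q)\ne\varnothing$ for all $q$. For a continuous function $R$, the tuple $(0,R,D_1,D_2)$ is achievable if and only if
\begin{align}
R(q)\le\vex C(q)\qquad\text{for all }q\in\cQ.
\end{align}
\end{theorem}

Thus one sequence of codes gives the best guarantee for all empirical distributions at once.

\begin{IEEEproof}[Proof of Theorem~\ref{th:vex}]
Fix $\epsilon>0$. By compactness there is a finite set $\mathcal L_2$ of affine functions below $C$ whose maximum is at least $\vex C-\epsilon$. Let $\mathcal L_1=\{0\}$. For each $q$, a maximizing $\theta$ together with $r_1=0$ and $r_2=C(q)$ makes $g\ge0$. As in Theorem~\ref{th:P}, the minimax theorem and Proposition~\ref{prop} apply. Since $\epsilon$ is arbitrary, $\vex C$ is achievable.

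For the converse, write $q=\sum_{k=1}^\kappa\lambda_kq_k$ with positive weights summing to one. By the minimax theorem there are $\mu_k\in[0,1]$ such that
\begin{align}
C(q_k)=\max_{\theta\in\Theta(q_k)}\big\{\mu_k\sK(\theta,q_k)+(1-\mu_k)\sI(\theta,q_k)\big\}.
\end{align}
The multiplier $\mu_k$ measures how scarce key is under $q_k$. Relabel so that $\mu_1\ge\dots\ge\mu_\kappa$. Eve plays $\kappa$ consecutive phases. Phase $k$ has length $\lambda_kn+O(1)$ and i.i.d.\ states with law $q_k$.

As $\delta\to0$, we have $\tau\to q$ in probability, so a fixed prefix of $M_2$ of length at least $nR(q)-o(n)$ is decoded reliably. Average the $\theta_i$ of Lemma~\ref{lem:cut} over each phase. Along a subsequence, these averages converge to limits $\bar\theta_k$, and $\bar\theta_k\in\Theta(q_k)$ by \eqref{eq:dist}. Apply Lemma~\ref{lem:cut} at the phase boundaries. Fano's inequality, \eqref{eq:sec}, and concavity give
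\begin{align}
R(q)\le\sum_{k\le t}\lambda_k\sK(\bar\theta_k,q_k)+\sum_{k>t}\lambda_k\sI(\bar\theta_k,q_k),\qquad t\in[0:\kappa].
\end{align}
Set $\mu_0=1$ and $\mu_{\kappa+1}=0$. Averaging these bounds with the nonnegative weights $\mu_t-\mu_{t+1}$ yields
\[
R(q)\le\sum_k\lambda_k\big(\mu_k\sK(\bar\theta_k,q_k)+(1-\mu_k)\sI(\bar\theta_k,q_k)\big)\le\sum_k\lambda_kC(q_k).
\]
The epigraph of $R$ is closed and contains the convex hull of the epigraph of $C$. Hence $R\le\vex C$.
\end{IEEEproof}

\section{Binary JCAS Channel Examples}
The first example isolates prediction. Let $X,S_2\in\{0,1\}$, and let $S_1$ and $N$ be uniform bits, independent of each other and of $(X,S_2)$. Set
\begin{align}
Y_1=(S_1,\ S_1X,\ N),\qquad Y_2=(S_1,\ X,\ \widetilde N),
\end{align}
where $\widetilde N=N$ if $S_2=X$ and $\widetilde N$ is an erasure otherwise. Eve thus captures the receiver's noise bit exactly when her state matches the input. The channel is reversely-physically-degraded. It is regular because $Y_2$ determines $S_2$ and the legitimate link does not depend on $S_2$.

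\begin{lemma}
Without distortion constraints, the secrecy capacity of this channel is $1/2$ for every i.i.d.\ state distribution and $1/3$ against a reactive eavesdropper.
\end{lemma}

\begin{IEEEproof}
We have $\sI=\frac12I(U,V;X)$, $\sF=I(V;X|U)$, and $\sH=\Pr[S_2\ne X]$. For i.i.d.\ states the secrecy capacity is $\max_{P_X}\min\{\frac12H(X),\Pr[S_2\ne X]\}=\frac12$ by \cite[Theorem~4]{GBSY}.

If Eve responds with the most likely value of $X$ given $U$, then $\sH\le\frac12H(X|U)$. With $w=(1,1,1,0,0)$, condition \eqref{eq:main} therefore requires that, for some design,
\[
3R_2\le2\sI-\sF+2\sH\le I(U;X)+H(X|U)\le1.
\]
For achievability, let $X$ and $G\in\{1,2,3\}$ be independent and uniform. Take $U=(G,X\cdot1\{G=1\})$ and $V=X\cdot1\{G=2\}$. Every response gives $\sI=\sF=\frac13$ and $\sH\ge\frac13$.
\end{IEEEproof}

In this optimal design, one third of the inputs are predictable, one third are unpredictable but decoded, and one third are pure noise.

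The second example isolates ordering. It is the multiplicative channel of \cite{GBSY}, with binary variables and
\begin{align}
Y_j=S_jX,\qquad P_{S_1|S_2}(1|1)=1,\qquad P_{S_1|S_2}(1|0)=\beta\in(0,1).
\end{align}
It is physically-degraded. Condition (A1) holds because $Y_2=S_2$ when $X=1$, and (A2) holds with the two constant inputs. Identify $q$ with $t=q(1)$, and let $H_b$ be the binary entropy function.

\begin{lemma}
With Hamming metrics and $D_1,D_2\ge\frac14$, we have $\vex C(t)=(1-t)\beta$, whereas $C(\frac12)\ge\frac\beta2+\frac14H_b(\beta)$. Hence $C(\frac12)/\vex C(\frac12)\to\infty$ as $\beta\to0$.
\end{lemma}

\begin{IEEEproof}
For $\Pr[X=1]=p$ we have $\sI=(t+(1-t)\beta)H_b(p)$ and $\sK=(1-t)(\beta H_b(p)+pH_b(\beta))$. Take $p=\frac12$, with $\widehat S_j=Y_j$ if $X=1$ and a uniform guess otherwise. Both distortions equal $\frac14$. This gives $C(t)\ge(1-t)\beta$ and the stated bound on $C(\frac12)$. Since $C(0)=\beta$ and $C(1)=0$, the envelope is $(1-t)\beta$.
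\end{IEEEproof}

In this example Eve listens first and leaves afterwards. The feedback key is then produced only when it is no longer needed.

\section{Proof of Proposition~\ref{prop}}\label{sec:proof}
We choose a small $\eta>0$, then a large integer $L$, and finally let $m\to\infty$. The \emph{data phase} has $T=L^4$ blocks of $m$ channel uses, grouped into $L$ frames of $L^3$ blocks. Its length is $n_0=Tm$, and a short \emph{control phase} follows it. Constants $c$ depend only on the data of the proposition, and constants $c_\eta$ may also depend on $\eta$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$ and are uniform over Eve's strategies. Total variation distance is denoted by $\|\cdot\|$.

\subsection{Hashing with Short Seeds}
For a map $h$ into bit strings, let $h_\ell$ denote its first $\ell$ bits. For a distribution $\pi$, call a point $a$ \emph{heavy} for $(\pi,\ell)$ if $\ell\ge1$ and $\pi(a)>2^{-\ell-\sqrt m}$.

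\begin{lemma}\label{lem:hash}
On a finite set, fix $2^{O(m)}$ pairs $(\pi,\ell)$ and $2^{O(m)}$ triples $(a,\mathcal C,\ell)$, where $\mathcal C$ is a subset of size at most $2^{\ell-\sqrt m}$. Let $h$ be a random map with $\Pr[h_\ell(a)=h_\ell(a')]\le2^{-\ell}$ for all $a\ne a'$ and all these $\ell$. For large $m$, there is a list of $m^8$ realizations of $h$ such that a uniformly chosen member $\tilde h$ satisfies, for all the pairs and triples,
\begin{align}
&\mathbb E\|\pi\circ\tilde h_\ell^{-1}-\mathrm{Unif}\|\le\pi(\text{heavy points})+2m^{-3},\label{eq:ext}\\
&\Pr[\tilde h_\ell(a')=\tilde h_\ell(a)\text{ for some }a'\in\mathcal C\setminus\{a\}]\le2m^{-3}.\label{eq:coll}
\end{align}
\end{lemma}

\begin{IEEEproof}
For $h$ itself, apply the leftover hash lemma \cite{HILL} to the restriction of $\pi$ to the points that are not heavy. This gives \eqref{eq:ext} with $2^{-\sqrt m/2}$ in place of $2m^{-3}$. A union bound gives \eqref{eq:coll} with $2^{-\sqrt m}$. Now draw $m^8$ independent copies of $h$. By Hoeffding's inequality, each empirical average exceeds its mean by $m^{-3}$ with probability at most $e^{-2m^2}$. There are only $2^{O(m)}$ such averages.
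\end{IEEEproof}

We call the index of $\tilde h$ in the list its \emph{seed}. It has $O(\log m)$ bits.

\subsection{Scheduling}
An \emph{action} is a design together with rates $r_1,\dots,r_4\in[0,\Lambda]$, where $r_3=r_4=0$ in case (P). Let $\gamma$ be the vector $g$ with the entries \eqref{eq:g1} replaced by
\begin{align}
\text{(P):}\quad&\gamma_{\rm f}=\sI-r_1-r_2,&&\gamma_{\rm p}=0,&&\gamma_{\rm k}=\sI-\sF+\sH-r_2,\nonumber\\
\text{(R):}\quad&\gamma_{\rm f}=\sF-r_1-r_2-r_3+r_4,&&\gamma_{\rm p}=\sI-\sF+r_3-r_4,&&\gamma_{\rm k}=\sH-r_2-r_3.\label{eq:gamma}
\end{align}
The hypothesis of the proposition also holds for $\gamma$. This is immediate in case (P). In case (R), let $a,b,e\ge0$ be the weights of $\gamma_{\rm f},\gamma_{\rm p},\gamma_{\rm k}$, and let $b'$ be the point of $[a,a+e]$ closest to $b$. Choose $r_3=\Lambda\cdot1\{b>b'\}$ and $r_4=\Lambda\cdot1\{b<b'\}$. Then
\begin{align*}
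a\gamma_{\rm f}+b\gamma_{\rm p}+e\gamma_{\rm k}={}&a(\sI-r_1-r_2)+(b'-a)(\sI-\sF+\sH-r_2)+(a+e-b')(\sH-r_2)\\
&+(b-b')(\sI-\sF)+\Lambda|b-b'|.
\end{align*}
The first line is a nonnegative combination of \eqref{eq:g1}. The second line is nonnegative since $|\sI-\sF|\le\Lambda$.

The entries of $\gamma$ are bounded by $c$. By taking a finite net of normalized weights, we obtain a finite set of actions such that, for every $w\ge0$, one of them satisfies
\begin{align}
\langle w,\gamma+\eta\mathbf 1\rangle\ge0\qquad\text{for all responses.}\label{eq:bw}
\end{align}
We use part of the slack $\eta$ to simplify these actions. First make $P_U$ rational and positive, and make $P_{V|U}$ dyadic. Then $V$ is a function of $U$ and an independent uniform string in $\{0,1\}^\nu$, and replacing $V$ by this string leaves $\gamma$ unchanged. Finally, perturb $P_{X|UV}$ to make it positive. We take $m$ such that every $mP_U$ is integral.

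Set $\Delta_1=0$. Block $k$ uses the first action that satisfies \eqref{eq:bw} for $w=\Delta_k$. After the block, the transmitter forms an estimated response $\hat q_k$, evaluates $\gamma_k$ at $\hat q_k$, and sets $\Delta_{k+1}=(\Delta_k-\gamma_k-\eta\mathbf 1)^+$ entrywise. By \eqref{eq:bw}, the squared Euclidean norm of $\Delta_k$ grows by at most $c$ per block. Since $\Delta_{k+1}\ge\Delta_k-\gamma_k-\eta\mathbf 1$, every interval $\mathcal J$ of blocks satisfies, entrywise and for every realization,
\begin{align}
\sum_{k\in\mathcal J}\gamma_k\ge-\eta|\mathcal J|-cL^2.\label{eq:window}
\end{align}

\subsection{Encoding}
Both messages have $N_0=\lceil\Lambda n_0\rceil$ bits. The transmitter first replaces $M_2$ by
\begin{align}
A=(A_0,\ M_2\oplus\phi(A_0)),\label{eq:A}
\end{align}
where $A_0$ consists of $\lceil5\eta n_0\rceil$ private uniform bits and $\phi$ is a randomly seeded map specified in Section~\ref{sec:strong}. The string $A$ is uniform and independent of $\phi$.

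The transmitter keeps four first-in first-out buffers: a \emph{fresh queue}, a \emph{public queue}, a \emph{waiting buffer}, and a \emph{key pool}. The first three start empty. The key pool starts with $\lceil m(\eta T+cL^2)\rceil$ private uniform bits. A request that exceeds the content of a queue is completed with private uniform bits for the fresh queue, and with zeros for the public queue. The numbers $mr_j$ are rounded down. Each block has four steps.

\textbf{1) Transfers}: Append the next $mr_1$ bits of $M_1$ to the fresh queue. Take the next $mr_2$ bits of $A$, and remove $mr_3$ bits from the public queue. One-time pad both strings with bits removed from the key pool, and append the results to the fresh queue. Move $mr_4$ bits from the fresh queue to the waiting buffer.

\textbf{2) Transmission}: Let $\mathcal T$ be the type class of $P_U$. Remove $\lfloor\log|\mathcal T|\rfloor$ bits from the public queue and map them injectively to $u^m\in\mathcal T$. Remove $\nu m$ bits from the fresh queue and use them as $V^m$. Send $X_i\sim P_{X|UV}(\cdot|u_i,V_i)$ and estimate the states with $\Est$.

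\textbf{3) Sensing the response}: By (A1), there are functions $\xi_s$ with $\sum_{x,z}W(z|x,s')\xi_s(x,z)=1\{s=s'\}$. Let $\hat q(\cdot|u)$ be the distribution with denominator $m$ closest to the vector with entries
\begin{align}
\frac1{mP_U(u)}\sum_{i:u_i=u}\frac{\xi_s(X_i,Z_i)}{P_{X|UV}(X_i|u,V_i)},\qquad s\in\mathcal S_2.\label{eq:est}
\end{align}

\textbf{4) Hashing}: With entropies $\widehat H$ evaluated under the response $\hat q$, put
\begin{align*}
\ell_U&=\lceil m\widehat H(U|B)+m^{3/4}\rceil,&\ell_E&=\lfloor m\widehat H(V|U,E)-m^{3/4}\rfloor^+,\\
\ell_B&=\lceil m\widehat H(V|U,B)+m^{3/4}\rceil,&\ell_Y&=\lfloor m\widehat H(Y_1|U,V,E)-m^{3/4}\rfloor^+.
\end{align*}
Draw three new independent seeds, one for each of $u^m$, $V^m$, and $Y_1^m$. Put $\ell_U$ hash bits of $u^m$ in the waiting buffer, and $\ell_Y$ hash bits of $Y_1^m$ in the key pool. Put the first $\min\{\ell_B,\ell_E\}$ hash bits of $V^m$ in the fresh queue. The next $|\ell_B-\ell_E|$ hash bits of $V^m$ go to the key pool if $\ell_E>\ell_B$, and to the waiting buffer otherwise.

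The hash lists come from Lemma~\ref{lem:hash}, applied to uniformly random maps and to the posteriors and decoding sets defined below. At the end of each frame, the fresh queue is emptied into a \emph{control message} and the waiting buffer is emptied into the public queue. The control message also contains all $\hat q_k$, all seeds, the initial key pool, and the final public queue. The estimates $\hat q_k$ determine all actions and all buffer lengths.

\textbf{Buffer sizes}: Degradedness gives $\ell_B\le\ell_E+o(m)$ in case (P) and $\ell_E\le\ell_B$ in case (R). Count the bits in steps 1)--4) and compare with \eqref{eq:gamma}. Up to $o(m)$, requests minus arrivals in a block equal $m\gamma_{\rm f}$ for the fresh queue, and $m\gamma_{\rm p}$ for the public queue and the waiting buffer together. The key pool grows by $m\gamma_{\rm k}+o(m)$, so by \eqref{eq:window} it never runs out if the constant in its initial size is large enough.

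For each queue, apply \eqref{eq:window} to the blocks after it was last empty. The fresh queue holds at most $m(\eta L^3+cL^2+c_\eta)$ bits at the end of a frame. The waiting buffer never holds more than one frame of arrivals, so the final public queue holds at most $m(\eta T+cL^2+c_\eta L^3)$ bits. The control message thus has at most $(3\eta+c_\eta/L)n_0$ bits. For large $L$, we pad it to $\lfloor4\eta n_0\rfloor$ bits.

\textbf{Control phase}: The two sets of output laws in (A2) are compact, convex, and disjoint, so a linear functional separates them strictly. Send a bit $j$ by a fixed number of independent inputs with law $P_j$. By Azuma's inequality, this number can be chosen so that a threshold test errs with probability at most $1/100$ given any past. Protect the control message with a binary code of positive rate and relative distance $1/10$. The control phase then takes at most $c\eta n_0$ channel uses and fails with exponentially small probability.

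\subsection{Unpredictability of the Inputs}
Let $\Omega$ record Eve's observations, the estimates $\hat q_k$, and the seeds of the completed blocks. In case (R), it also records the contents of the fresh queue and the waiting buffer just before each completed frame ended. In both cases $\Omega$ determines the next action, all buffer lengths, and all bits that the next block removes from the public queue, including $u^m$.

Let $\Xi$ consist of the fresh queue, the key pool, the unsent part of $M_1$, and all of $A$. Call a pair $(\Omega,\Xi)$ \emph{good} if its law is within $O(m^{-3})$ of the law under which $\Omega$ has the same marginal and $\Xi$ is uniform given $\Omega$.

\begin{lemma}\label{lem:inv}
The pair $(\Omega,\Xi)$ is good at the start of every block and at the end of the data phase. Moreover, with probability $1-O(m^{-3})$ every block is \emph{typical}. This means that the joint type of its symbols, including states and estimates, is within $O(m^{-1/3})$ of the law given by its design and the response $\hat q$.
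\end{lemma}

\begin{IEEEproof}
The pair is good initially. Since $T$ is fixed, it suffices to treat one block and one frame end.

\textbf{One block}: At a cost of $O(m^{-3})$, assume that $\Xi$ is exactly uniform given $\Omega$. Step 1) moves or drops bits of $\Xi$, or replaces key bits by their sums with bits of $A$ or with bits determined by $\Omega$. These operations preserve uniformity. Hence $V^m$ and the remaining part $\Xi^-$ of $\Xi$ are independent and uniform given $\Omega$. The transmission does not involve $\Xi^-$.

In particular, $V_i$ is uniform given $\Omega$, the past of the block, and $S_{2,i}$. Let $q$ be the conditional type of $S_2^m$ given $u^m$, and let $Q$ be the law given by the design and $q$. By Azuma's inequality, the joint type is within $m^{-1/3}$ of $Q$ in every entry, except with probability $O(e^{-m^{1/3}/2})$. Expression \eqref{eq:est} is a linear function of the joint type, and its value at $Q$ is $q(s|u)$. Thus $\hat q=q+O(m^{-1/3})$, and the block is typical.

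Eve's choices depend only on her own observations, so they cancel in Bayes' rule. Given $\Omega$, we have
\begin{align}
P(v^m|u^m,e^m)=\prod_iQ(v_i|u_i,e_i),\qquad P(y_1^m|u^m,v^m,e^m)=\prod_iQ(y_{1,i}|u_i,v_i,e_i),\label{eq:post}
\end{align}
and the factors do not depend on $q$. In a typical block, the negative logarithms of these two probabilities are $m\widehat H(V|U,E)+O(m^{2/3})$ and $m\widehat H(Y_1|U,V,E)+O(m^{2/3})$.

Let $\pi_V$ and $\pi_Y$ be the posteriors \eqref{eq:post} conditioned further on $\hat q$. There are $2^{O(m)}$ of them, and they depend neither on Eve's strategy nor on the hash lists. Since $\hat q$ takes polynomially many values, conditioning on it raises the probability of the realized sequence by a factor above $2^{\sqrt m}$ only with probability $m^{O(1)}2^{-\sqrt m}$. Therefore $V^m$ is heavy for $(\pi_V,\ell_E)$, or $Y_1^m$ is heavy for $(\pi_Y,\ell_Y)$, with probability $O(m^{-3})$.

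By \eqref{eq:ext}, the first $\ell_E$ hash bits of $V^m$ are uniform given the updated $\Omega$, and the $\ell_Y$ hash bits of $Y_1^m$ are uniform given the updated $\Omega$ and $V^m$, both up to $O(m^{-3})$. These are exactly the bits added to $\Xi^-$, so the updated pair is good.

\textbf{End of a frame}: In case (P), bits are only dropped from $\Xi$. In case (R), $\Omega$ is enlarged, so we maintain a second pair. Let $\Omega'$ consist of $\Omega$ and the current contents of the fresh queue and the waiting buffer. Let $\Xi'$ be $\Xi$ without the fresh queue. At the start of a frame, $(\Omega',\Xi')=(\Omega,\Xi)$.

Each block keeps this pair good as well. The bits of $M_1$ and the ciphertexts appended in step 1), and all padding bits, are independent of what remains of $\Xi'$. We may therefore condition on them. Together with $\Omega'$ they determine $u^m$ and $V^m$, and hence also the hashes of these sequences once $\hat q$ and the seeds are given. Since $\ell_E\le\ell_B$, the only bits added to $\Xi'$ are the hash bits of $Y_1^m$. Given all these variables and $E^m$, the law of $Y_1^m$ is still $\pi_Y$. We showed above that $Y_1^m$ is heavy with probability $O(m^{-3})$, so \eqref{eq:ext} applies. At the end of the frame, the new pair $(\Omega,\Xi)$ is the current pair $(\Omega',\Xi')$, and is therefore good.
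\end{IEEEproof}

\subsection{Reliability, Rates, and Distortions}
The receiver decodes the control message and then the blocks in reverse order. Suppose that it knows the $\ell_U$ hash bits of $u^m$ and the first $\ell_B$ hash bits of $V^m$ for some block. It searches for $u^m$ among the sequences whose empirical conditional entropy given $B^m$ is at most $\widehat H(U|B)+\frac12m^{-1/4}$. It then searches for $V^m$ in the same way given $(u^m,B^m)$, with threshold $\widehat H(V|U,B)+\frac12m^{-1/4}$.

By type counting, these decoding sets have at most $2^{\ell_U-\sqrt m}$ and $2^{\ell_B-\sqrt m}$ elements. In a typical block they contain the true sequences, because the empirical entropies deviate by $O(m^{-1/3}\log m)$. The seeds are independent of the sequences. By \eqref{eq:coll}, both searches succeed with probability $1-O(m^{-3})$.

Every required hash bit ends up in the control message or in the $u^m$ or $V^m$ of a later block, at a position that the receiver can compute. In case (P), such a bit is never encrypted. In case (R), it may be encrypted on the way, but every key bit is then an initial key bit or a hash bit of some $Y_1^m$, and the receiver knows both kinds. Backward decoding therefore succeeds. The receiver then knows all keys, and it recovers every bit of $M_1$ and $A$ that entered the fresh queue. By \eqref{eq:A}, a prefix of $A$ yields a prefix of $M_2$ that is at most $\lceil5\eta n_0\rceil$ bits shorter.

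Now apply \eqref{eq:window} to the entries \eqref{eq:g2}. When all blocks are typical, the decoded prefix of $M_j$ has length at least $n(f(\tau)-c\eta-c/L)$ for every $f\in\mathcal L_j$. Likewise, the distortion accumulated on any interval $\mathcal W$ is at most $|\mathcal W|D_j+n(c\eta+c/L)$. These bounds absorb the control phase and the partial blocks at the ends of $\mathcal W$. Since the metrics are bounded, \eqref{eq:rel} and \eqref{eq:dist} hold for small $\eta$ and large $L$ and $m$.

\subsection{Strong Secrecy}\label{sec:strong}
Let $\Omega$ be the final record, and let $\Gamma$ be the control message without the seed of $\phi$. The posterior $\pi$ of $A$ given a value of $(\Omega,\Gamma)$ does not depend on $\phi$. It does not depend on Eve's strategy either, because $\Omega$ contains all her observations in the data phase. There are $2^{O(m)}$ such posteriors.

For a uniformly random map $\phi$, the map $(a_0,a_1)\mapsto a_1\oplus\phi(a_0)$ has collision probability at most $2^{-N_0}$. It sends $A$ to $M_2$. Choose the list of maps $\phi$ by Lemma~\ref{lem:hash} for the pairs $(\pi,N_0)$.

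Each posterior has fewer than $2^{N_0+\sqrt m}$ heavy points. For fixed $\Omega$, the union of these sets over all values of $\Gamma$ contains at most a fraction $2^{\sqrt m-\eta n_0}$ of the possible values of $A$. By Lemma~\ref{lem:inv}, $A$ is therefore heavy with probability $O(m^{-3})$. It follows from \eqref{eq:ext} that $M_2$ is within $O(m^{-3})$ of being uniform and independent of $(\Omega,\Gamma,\phi)$.

Eve's observations in the control phase are a randomized function of her earlier observations and the control message. Since $M_2$ has $O(m)$ bits, continuity of entropy gives
\[
I(M_2;E^n)\le I(M_2;\Omega,\Gamma,\phi)=O(m^{-2})
\]
for every strategy. This proves \eqref{eq:sec} and completes the proof of Proposition~\ref{prop}.\hfill$\blacksquare$

\end{document}
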